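# Error Exponents of Social Learning under Randomized Collaborations in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under randomized collaborations, each agent averages its log-belief with that of one randomly polled neighbor and keeps a weight α for itself. The typical learning rate is known to match that of full communication. We determine the error exponent of large networks for α ∈ (0,1) and jointly sub-Gaussian log-likelihood ratios, letting time grow before the number of agents K. On reversible bounded-degree expanders with self-loops and comparable Perron weights, the exponent is asymptotically determined by groups of bounded size that poll only among themselves. If no such group is easier to isolate than any of its members, it has a closed form that involves only the marginal likelihoods and does not depend on α. For independent, identical Gaussian agents with divergence d, the best exponent over all reversible networks and all α is $(2+o(1))\sqrt{d\log K}$, whereas full communication attains $Kd/4$.

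## I. Introduction

In non-Bayesian social learning, agents identify a hypothesis by alternating private Bayesian updates with averaging over a network [1], [2]. İnan, Kayaalp, Telatar and Sayed [3] proposed that each agent consult a single random neighbor per step, and showed that wrong hypotheses are still rejected at the rate of full communication. That rate describes typical behavior and does not determine how often an agent errs [4]. With fixed doubly stochastic weights and independent agents, the error probability has the centralized exponent, which is proportional to K for identical agents; see [4], [5] for refinements. For randomized collaborations, [3] obtained large deviation estimates when agents copy the polled belief (α = 0) and left α > 0 open. We ask how much of the benefit of a large network survives when α > 0.

The closest work is that of Bajović [6], which builds on [7]. For identical agents and random combination matrices whose *every realization is symmetric*, it bounds the rate function by convex envelopes of a centralized rate function and those of isolated groups, and shows tightness in several cases. Our formulas have this envelope form, and we borrow the idea of producing errors by isolating a group. The converse requires a different argument. Symmetric matrices can only spread influence. Under polling, the influence weights keep fluctuating and can concentrate anywhere, even if no group is cut off. We show that, in the large networks considered here, sustained concentration essentially requires isolation. Our results, for jointly sub-Gaussian log-likelihood ratios and α ∈ (0,1), are as follows.

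- (i) On reversible bounded-degree expanders with self-loops and comparable Perron weights, the limiting log-moment generating function and the error exponent are determined, as K → ∞, by the typical rate and by groups of bounded size (Theorem 1).
- (ii) If no such group is easier to isolate than any of its members, both have closed forms that involve neither α nor the joint law of the data (Corollary 1).
- (iii) For independent identical agents, we find the exponent on every connected undirected regular graph of large degree, up to a factor 1 + o(1). For graphs without self-loops we require α ≥ 1/2. This gives the best exponent over all reversible networks, which is of order $\sqrt{\log K}$ for Gaussian data (Theorem 2 and Corollary 2).

## II. Notation

The $\ell_2$, $\ell_1$ and maximum norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Vector inequalities are entrywise. We write $e_k$ for the $k$th basis vector, $1_S$ for the indicator vector of a set $S$, and $\bar\alpha=1-\alpha$. A *group* is a nonempty set of agents. The symbol $O_K(1)$ denotes a quantity that is bounded in time but may depend on the network. Logarithms are natural.

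## III. Problem Formulation

Agent $k\in\{1,\dots,K\}$ observes $\xi_{k,i}\sim L_k(\cdot|\theta^\circ)$ at time $i$. Fix a wrong hypothesis $\theta$, assume that the two likelihoods are mutually absolutely continuous, and put
$$x_{k,i}=\log\frac{L_k(\xi_{k,i}|\theta^\circ)}{L_k(\xi_{k,i}|\theta)}.$$
The vectors $x_i$ are i.i.d. over time, and their mean $d$ is the vector of KL divergences. Let $\phi(v)=\log\mathbb E e^{\langle v,x_1\rangle}$ and $\phi_k(t)=\phi(te_k)$.

At each time, agent $k$ polls agent $\ell$ with probability $a_{\ell k}$. Polls are independent across agents and times, and independent of the data. The matrix $A=[a_{\ell k}]$ is left-stochastic and irreducible, with Perron vector $\pi$. The typical learning rate is $\bar d=\langle\pi,d\rangle$. The following assumption holds throughout.

**Assumption 1.** We have $\bar d\ge d_0>0$, and $\phi(v)\le\langle v,d\rangle+\sigma^2\|v\|^2/2$ for all $v\in\mathbb R^K$.

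The second condition holds with $\sigma$ independent of $K$ for independent, uniformly bounded log-likelihood ratios, and for jointly Gaussian ones whose covariance has bounded operator norm.

We record three consequences. First, $\phi_k(-1)=0$ gives $0\le d_k\le\sigma^2/2$. Second, $\phi_k(-d_k/\sigma^2)\le-d_k^2/(2\sigma^2)$, so convexity gives
$$\max_k\phi_k(-\tau)\ge(\tau-1)\,d_0^2/(2\sigma^2),\qquad \tau\ge1.\tag{1}$$
Third, $\phi(v)-\langle v,d\rangle$ is convex and lies in $[0,2\sigma^2t^2]$ on the ball of radius $2|t|$. It is therefore $2\sigma^2|t|$-Lipschitz on the ball of radius $|t|$:
$$|\phi(tv)-\phi(tv')-t\langle d,v-v'\rangle|\le2\sigma^2t^2\|v-v'\|,\qquad \|v\|,\|v'\|\le1.\tag{2}$$

### A. The Algorithm

In the algorithm of [3], an agent makes a local Bayesian update and then takes a geometric average with the polled agent, with weights $\alpha$ and $\bar\alpha$. We fix $\alpha\in(0,1)$ and start from uniform beliefs. Let column $k$ of $A_i$ be $e_\ell$ if $k$ polls $\ell$ at time $i$. The log-belief ratios of $\theta^\circ$ against $\theta$ satisfy
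$$\lambda_i=W_i^\top(\lambda_{i-1}+x_i),\qquad W_i=\alpha I+\bar\alpha A_i,\qquad\lambda_0=0.$$
Let $\underline E_k$ and $\overline E_k$ be the lower and upper limits of $-\frac1i\log\mathbb P(\lambda_{k,i}\le0)$ as $i\to\infty$. When they agree, their value is the *error exponent* $E_k$. With finitely many wrong hypotheses, the overall exponent is the minimum over $\theta$.

Put $w_0=e_k$ and $w_n=W_nw_{n-1}$. These are probability vectors, and we call their entries *weights*. For fixed $i$, reversing time shows that $\lambda_{k,i}$ has the law of $\sum_{n=1}^i\langle w_n,x_n\rangle$. Hence
$$\mathbb Ee^{t\lambda_{k,i}}=\mathbb E\exp\sum_{n=1}^i\phi(tw_n).\tag{3}$$

### B. Closed Groups

A group $S$ is *closed* at a given time if all its members poll inside $S$. This has probability
$$p(S)=\prod_{k\in S}\sum_{\ell\in S}a_{\ell k}.$$
Define
$$Z_{S,i}(t)=\max_{k\in S}\mathbb E\big[e^{t\lambda_{k,i}};\ S\text{ closed at times }1,\dots,i\big],\qquad\Lambda_S(t)=\lim_{i\to\infty}\frac1i\log Z_{S,i}(t).$$
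Identity (3) remains true with the closure event inserted. Its right side is convex in $w_0$, so over probability vectors on $S$ it is largest at a vertex. Thus $Z_{S,i}$ is submultiplicative in $i$, and the limit exists.

The function $\Lambda_S$ involves only the polls and data of $S$. We omit the subscript when $S$ is the whole network. By convexity of $\phi$,
$$\Lambda_{\{k\}}(t)=\log a_{kk}+\phi_k(t),\qquad\Lambda_S(t)\le\log p(S)+\max_{k\in S}\phi_k(t).\tag{4}$$

We will also force certain polls. A *core* is either an agent that can poll itself or a pair of agents that can poll each other. Suppose every member of a set $U$ has a path within $U$ to a given core. In a *steering step*, the core polls along its loop or pair, and each other member of $U$ polls the next agent on a fixed shortest path to the core. The resulting matrix on $U$ has the core as its only recurrent class, and it is aperiodic because $\alpha>0$. So $O(\log N)$ steering steps bring any probability vector on $U$ within $\ell_1$ distance $1/N$ of the uniform vector on the core. The implied constant depends only on $\alpha$ and $|U|$.

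## IV. Analysis of the Algorithm on Sparse Networks

**Assumption 2.** The matrix $A$ is reversible, i.e., $a_{\ell k}\pi_k=a_{k\ell}\pi_\ell$. Its diagonal is positive, its nonzero entries are at least $a_0>0$, and $\min_k\pi_k\ge a_0\max_k\pi_k$. Its second largest eigenvalue is at most $1-\gamma$, where $\gamma\in(0,1]$.

This covers lazy Metropolis polling on bounded-degree expanders, and is in force throughout this section. Fix $t_0\ge1+2\sigma^2d_0^{-2}\log(1/a_0)$ and put
$$c_0=\sigma^2(t_0+t_0^2)/2,\qquad m=\lceil4c_0/(\gamma a_0)\rceil.$$
Then $|\phi(tv)|\le c_0$ and $|\bar dt|\le c_0$ whenever $|t|\le t_0$ and $\|v\|_1\le1$. Constants may depend on $\alpha,\sigma,d_0,a_0,\gamma,t_0$, but not on $K$ unless stated. We will show that, for large $K$, $\Lambda$ is close to
$$\widehat\Lambda(t)=\max\Big\{\bar dt,\ \max_{|S|\le m}\Lambda_S(t)\Big\}.\tag{5}$$
The first lemma collects two subadditivity arguments.

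**Lemma 1.** (a) For every $k$, $E_k$ exists and equals $-\inf_{t\le0}\Lambda(t)$.

(b) For $|S|\le m$, $|t|\le t_0$ and $T\ge2$, we have $\frac1T\log Z_{S,T}(t)\le\Lambda_S(t)+C(\log T)/T$.

*Proof.* (a) In this part constants may depend on $K$ and $t$. Chernoff's bound gives $\underline E_k\ge-\inf_{t\le0}\Lambda(t)$.

For the converse, let $M_N=\max_\ell\lambda_{\ell,N}$ and $f_N(t)=\frac1N\log\mathbb Ee^{tM_N}$. Fix $t\le0$. Clearly $\mathbb Ee^{tM_N}\le Z_N(t)$. Write $N=T+r$, where $r=O(\log N)$ steering steps give accuracy $1/N$, and let agent $j$ attain $Z_T(t)$. With probability $e^{-O(\log N)}$, the last $r$ steps steer the whole network to $j$. On that event,
$$M_N\le\lambda_{j,T}+\frac1N\sum_{n\le T}\|x_n\|_\infty+\sum_{T<n\le N}\|x_n\|_\infty.$$
For each probability vector $w$, Jensen's inequality under the tilted law gives
$$\mathbb E\exp\big(t\langle w,x_1\rangle+t\|x_1\|_\infty/N\big)\ge e^{\phi(tw)-C/N}.$$
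Conditioning on the polls, we obtain $\mathbb Ee^{tM_N}\ge e^{-O(\log N)}Z_T(t)$. Thus $f_N\to\Lambda$ on $(-\infty,0]$.

By convexity, the convergence is locally uniform on $(-\infty,0)$. Near zero, $f_N(t)\ge t\,\mathbb E\|x_1\|_\infty$. By (1) and (4), there is $t_1<0$ with $f_N(t_1)>0$ for all large $N$, and then $f_N>0$ to the left of $t_1$. Hence $\inf_{t\le0}f_N\to\inf_{t\le0}\Lambda$, and $\mathbb P(M_N<0)>0$ for large $N$.

Each $W_i^\top$ averages coordinates. So $\lambda_{k,i}$ is at most a sum of $\lfloor i/N\rfloor$ independent copies of $M_N$ and an independent copy of $M_{i\bmod N}$. The last term is below a fixed constant with probability at least $1/2$. Cramér's theorem [8, Theorem 2.2.3] now gives $\overline E_k\le-\inf_{t\le0}f_N(t)$. Let $N\to\infty$.

(b) Let $k$ attain $Z_{S,T}(t)$, and start from $w_0=e_k$. Alternate $T$ steps in which $S$ is closed with $r=O(\log T)$ steps that steer the connected component of $k$ in $S$ to $k$. During steering, the remaining members of $S$ poll themselves.

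Each cycle begins within $\ell_1$ distance $1/T$ of $e_k$, and the matrices $W_n$ do not increase $\ell_1$ distances. By (2), each cycle contributes to (3) a factor of at least $e^{-C}Z_{S,T}(t)(a_0^me^{-c_0})^r$. Therefore $(T+r)\Lambda_S(t)\ge\log Z_{S,T}(t)-C\log T$. Since $\Lambda_S(t)\le c_0$, the claim follows. ∎

For a level $u>0$, let
$$S_n(u)=\{\ell:w_{n,\ell}\ge u\},\qquad N_i(u)=\sum_{n=0}^i|S_n(u)|.$$
The trivial bound is $|S_n(u)|\le1/u$. The next lemma is the main estimate. It shows that even at a polynomially small level, each agent kept above that level costs a fixed amount of log-probability per step.

**Lemma 2.** Let $\eta=K^{-1/4}$. There are constants $c,C>0$ such that, for all large $K$ and all $i$,
$$\mathbb Ee^{cN_i(\eta)}\le e^{2/\eta+C(i+1)}.$$

*Proof. Step 1: a quadratic form that decreases on average.* Let $P=\mathbb EW_1$. This matrix is self-adjoint for the inner product $\sum_kv_kv'_k/\pi_k$. Its eigenvalues other than 1 have modulus at most $\rho=\max\{1-2\alpha,1-\bar\alpha\gamma\}<1$. Comparing the two inner products gives, for $v,v'\ge0$,
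$$\langle P^nv,P^{n'}v'\rangle\le a_0^{-1}\big(\rho^{n+n'}\|v\|\|v'\|+\|v\|_1\|v'\|_1/K\big).\tag{6}$$

We use the two-walker representation known from the random average process [9]. Two walkers $X,Y$ share the polls. At each step, each tosses its own coin, stays with probability $\alpha$, and otherwise follows the poll of the agent it occupies. Put $z=1-K^{-1/2}$ and
$$H_{k\ell}=\sum_{n\ge0}z^n\,\mathbb P_{k,\ell}(X_n=Y_n),\qquad h=\max_kH_{kk}.$$
The associated quadratic form is
$$\mathcal Q(v)=\langle v,Hv\rangle=\sum_{n\ge0}z^n\,\mathbb E\|W_n\cdots W_1v\|^2.$$
Until they first meet, the walkers are independent $P$-chains. The Markov property at that time gives
$$H_{k\ell}\le h,\qquad H_{k\ell}\le h\sum_{n\ge0}z^n\langle P^ne_k,P^ne_\ell\rangle.\tag{7}$$

Choose a constant $r$ such that $a_0^{-1}\big(\rho^r/(1-\rho^2)+K^{-1/2}\big)\le1/2$ for large $K$. Start both walkers at $k$. With probability $\alpha^r$, the first $r$ coins of $X$ all say "stay". Given this event, $Y_r$ has law $P^re_k$, so (6) and (7) bound the conditional mean of $H_{X_rY_r}$ by $h/2$. Consequently $h\le r+(1-\alpha^r/2)h$, that is, $h\le2r\alpha^{-r}$.

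Let $W$ be a copy of $W_1$. By definition, $\mathbb E\mathcal Q(Wv)=z^{-1}(\mathcal Q(v)-\|v\|^2)$. If $v\ge0$ and $\|v\|_1\le1/\eta$, then $\mathcal Q(v)\le h\sqrt K$, and hence
$$\mathbb E\mathcal Q(Wv)\le\mathcal Q(v)-\|v\|^2+2h.\tag{8}$$

*Step 2: truncation at level $\eta$.* For $y\ge0$, define
$$F(y)=\max_{0\le v\le y}\big\{2\|v\|_1-\mathcal Q(v)\big\},$$
a variant of Peetre's functional in interpolation theory [10]. The entries of $H$ are nonnegative, so $\mathcal Q$ is increasing on nonnegative vectors. It follows that
$$0\le F(y)\le F(y+se_\ell)\le F(y)+2s,\qquad s\ge0.\tag{9}$$

Let $y=w/\eta$ for a probability vector $w$, and let $v$ attain $F(y)$. Then
$$F(Wy)\ge F(Wv)\ge2\|v\|_1-\mathcal Q(Wv).$$
By (8), $\mathbb EF(Wv)\ge F(y)+\|v\|^2-2h$. By (9), changing the poll of agent $k$ changes $F(Wv)$ by at most $2v_k$.

The bounded differences inequality [11] states that a function $G$ of independent variables, with differences bounded by $c_k$, satisfies $\mathbb Ee^{\mathbb EG-G}\le\exp(\sum_kc_k^2/8)$. Applying it to $F(Wv)$ yields
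$$\mathbb Ee^{-F(Wy)}\le\exp\big(-F(y)-\tfrac12\|v\|^2+2h\big).\tag{10}$$

*Step 3: counting agents.* Let $S=\{\ell:y_\ell\ge1\}$ and $\ell\in S$. If $v_\ell<y_\ell$, optimality of $v$ gives $(Hv)_\ell\ge1$. If $v_\ell=y_\ell$, the same holds because $H_{\ell\ell}\ge1$. By (6) and (7),
$$|S|\le\langle1_S,Hv\rangle\le\frac h{a_0}\Big(\frac{\sqrt{|S|}\,\|v\|}{1-\rho^2}+|S|K^{-1/4}\Big).$$
For large $K$, this implies $\frac12\|v\|^2\ge c|S|$ with a constant $c>0$. By (10),
$$\exp\Big(-F(w_n/\eta)+\sum_{j<n}\big(c|S_j(\eta)|-2h\big)\Big)$$
is a supermartingale. Since $0\le F(w_n/\eta)\le2/\eta$, the lemma follows. ∎

Next we turn a bound on $N_i(\eta)$ into isolation. Fix integers $T,R\ge1$ and any $\eta>0$. Put $\kappa=\min\{\alpha,\bar\alpha\}$ and $u_j=\eta\kappa^{-jT}$ for $0\le j\le R$. Block $q\ge0$ consists of the times $qT+1,\dots,(q+1)T$. Set $B_{j,q}=1$ if some member of $S_{qT}(u_j)$ polls outside that set during block $q$, and $B_{j,q}=0$ otherwise.

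**Lemma 3.** For $i=QT$ and every realization of the polls, there is $j\in\{1,\dots,R\}$ with
$$\sum_{q<Q}B_{j,q}\le N_i(\eta)/R+1/\eta.$$
This lemma does not require Assumption 2.

*Proof.* Every member of $S_{qT}(u_j)$ has weight at least $\alpha^Tu_j\ge u_{j-1}$ at the end of the block. Every agent polled by a member during the block ends it with weight at least $\bar\alpha\alpha^{T-1}u_j\ge u_{j-1}$. Thus
$$B_{j,q}\le|S_{(q+1)T}(u_{j-1})|-|S_{qT}(u_j)|.$$
Sum over $1\le j\le R$ and $0\le q<Q$. The only positive terms that do not cancel are at level $u_0$ or at time $QT$. They total at most $N_i(\eta)+R/\eta$. Now average over $j$. ∎

**Theorem 1 (Reduction to Bounded Groups).** Fix $\alpha\in(0,1)$ and $\sigma,d_0,a_0,\gamma,t_0$ as above. For each $\varepsilon>0$ there is $K_0$ such that every model with $K\ge K_0$ satisfying Assumptions 1 and 2 obeys
$$\widehat\Lambda(t)\le\Lambda(t)\le\widehat\Lambda(t)+\varepsilon\quad\text{for }|t|\le t_0,$$
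and
$$\Big|E_k+\inf_{t\le0}\widehat\Lambda(t)\Big|\le\varepsilon\quad\text{for every agent }k.$$

*Proof.* By definition $\Lambda\ge\Lambda_S$. Jensen's inequality and $\mathbb E\lambda_{k,i}/i\to\bar d$ give $\Lambda(t)\ge\bar dt$. Hence $\Lambda\ge\widehat\Lambda$.

Both functions vanish at zero and, by (1) and (4), are nonnegative for $t\le-t_0$. In view of Lemma 1(a), it remains only to prove the upper bound on $\Lambda$.

*Step 1: parameters.* Fix $|t|\le t_0$ and $\varepsilon\in(0,1)$, and put $L=\widehat\Lambda(t)+\varepsilon\ge-c_0$. By Lemma 1(b), we can choose $T$, independently of $K$ and $t$, so that
$$Z_{S,T}(t)\le e^{TL}\tag{11}$$
for $|S|\le m$.

For large $K$, (11) also holds when $m<|S|\le K^{1/4}$. Indeed, such a set has $\pi(S)\le1/2$. The variational formula for the spectral gap, applied to $1_S$, gives
$$-\log p(S)\ge\sum_{k\in S,\ \ell\notin S}a_{\ell k}\ge\frac{\gamma\,\pi(S)}{2\max_k\pi_k}\ge\frac{\gamma a_0|S|}2\ge2c_0.$$
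Therefore $Z_{S,T}(t)\le e^{-Tc_0}$.

Let $\eta=K^{-1/4}$, and let $R$ be the largest integer with $u_R\le K^{-1/8}$. Then $R\to\infty$. Below, $i=QT$, and $o(1)$ refers to $K\to\infty$, uniformly in $i$, $t$ and the model.

*Step 2: splitting a block.* Fix a level $u=u_j$ with $1\le j\le R$. Let $n=qT$ and $S=S_n(u)$. Let $b_q$ be $w_n$ with its entries in $S$ set to zero. Define
$$b_{q,r}=W_{n+r}\cdots W_{n+1}b_q\quad(0\le r\le T),\qquad Y_\ell=\sum_{r=1}^T\phi(tW_{n+r}\cdots W_{n+1}e_\ell).$$
Each agent can be polled by at most $1/a_0$ agents, so
$$\|b_{q,r}\|^2\le\|b_{q,r}\|_\infty\le a_0^{-T}K^{-1/8}.\tag{12}$$
Let $\delta$ be the vector with entries $d_\ell-\bar d$. We remove $b_{q,r}$ from $w_{n+r}$ using (2), and apply convexity and $\phi(0)=0$ to the rest. This gives
$$\sum_{r=1}^T\phi(tw_{n+r})\le G_{j,q}+t\sum_{r=1}^T\langle\delta,b_{q,r}\rangle+o(1),\tag{13}$$
where
$$G_{j,q}=\sum_{\ell\in S}w_{n,\ell}Y_\ell+\|b_q\|_1\,T\bar dt.$$

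This is a convex combination of the $Y_\ell$ and $T\bar dt$. By convexity of the exponential and (11), the conditional mean of $e^{G_{j,q}}\mathbf 1\{B_{j,q}=0\}$ given the past is at most $e^{TL}$. Also $G_{j,q}\le Tc_0$. With $\omega=2Tc_0+\log(1/\varepsilon)$, we obtain
$$\mathbb E\big[e^{G_{j,q}-\omega B_{j,q}}\,\big|\,W_1,\dots,W_n\big]\le(1+\varepsilon)e^{TL}.\tag{14}$$

*Step 3: the small weights collect evidence at rate $\bar d$.* Let $f=\sum_{r\ge1}(P^\top)^r\delta$, so that $f=P^\top(\delta+f)$. Since $\langle\delta,\pi\rangle=0$ and $\|P^re_\ell-\pi\|_1\le\min\{2,\rho^r\pi_\ell^{-1/2}\}$, we have $\|f\|_\infty\le C\log K$. Put
$$\Delta_{qT+r}=\langle\delta+f,(W_{qT+r}-P)b_{q,r-1}\rangle.$$
Telescoping within each block gives
$$\sum_{q<Q}\sum_{r=1}^T\langle\delta,b_{q,r}\rangle=\sum_{n=1}^i\Delta_n+\langle f,b_0-b_Q\rangle+\sum_{q<Q}\langle f,b_{q+1}-b_{q,T}\rangle.\tag{15}$$

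Given the past, $\Delta_n$ is a sum of independent centered terms, one for each agent. By Hoeffding's lemma and (12), it is conditionally sub-Gaussian with variance parameter $O(K^{-1/8}\log^2K)$. For large $K$, therefore,
$$\mathbb P\Big(\Big|\sum_{n\le i}\Delta_n\Big|>\varepsilon i\Big)\le2e^{-2c_0i}.\tag{16}$$

The positive part of $b_{q+1}-b_{q,T}$ comes from weight that began the block in $S_{qT}(u)$. It is supported on at most $2^T|S_{qT}(u)|$ agents, and each of its entries is below $u$. Over all blocks, the positive parts thus have mass at most $2^TuN_i(\eta)$. The negative parts have no more mass, because $b_0=0$ and the signed total is $\|b_Q\|_1\ge0$. So the last two terms of (15) together have modulus at most
$$\|f\|_\infty\big(1+2^{T+1}K^{-1/8}N_i(\eta)\big).\tag{17}$$

*Step 4: conclusion.* By Lemma 2, there is a constant $m'$ with $\mathbb P(N_i(\eta)>m'i)\le O_K(1)e^{-2c_0i}$. This event, together with the events in (16) for all $R$ levels, contributes at most $O_K(1)e^{-c_0i}\le O_K(1)e^{Li}$ to (3).

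Outside these events, take the level $j$ supplied by Lemma 3. Then (13), (15) and (17) give
$$\sum_{n=1}^i\phi(tw_n)\le\sum_{q<Q}(G_{j,q}-\omega B_{j,q})+(t_0\varepsilon+o(1))\,i+O_K(1),$$
where we used $\omega m'/R=o(1)$. Exponentiate, sum over the $R$ possible values of $j$, and iterate (14). The result is
$$\Lambda(t)\le L+(1+t_0)\varepsilon+o(1).$$
Rescaling $\varepsilon$ completes the proof. ∎

Combining Theorem 1 with (4) gives a closed form.

**Corollary 1 (Closed Form).** In the setting of Theorem 1, suppose also that
$$p(S)\le\min_{\ell\in S}a_{\ell\ell}\quad\text{whenever }|S|\le m.\tag{18}$$
Then, as $K\to\infty$, uniformly in $|t|\le t_0$ and in the agent $k$,
$$\Lambda(t)=\max\Big\{\bar dt,\ \max_\ell\log\big(a_{\ell\ell}\,\mathbb Ee^{tx_{\ell,1}}\big)\Big\}+o(1),$$
$$E_k=\sup_{\tau\ge0}\ \min\Big\{\bar d\tau,\ \min_\ell\Big[\log\frac1{a_{\ell\ell}}-\phi_\ell(-\tau)\Big]\Big\}+o(1).\tag{19}$$

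For $\alpha=0$, the function $\Lambda(t)$ is the logarithm of the Perron eigenvalue of $[a_{\ell k}\mathbb Ee^{tx_{\ell,1}}]$, as shown in [3]. In Corollary 1, only the diagonal of that matrix and the typical rate remain. Within Assumption 1, the answer again depends only on the marginals. It is also the same for every $\alpha\in(0,1)$.

## V. A Special Case: Identical Agents

We now ask how much can be gained from a better network, including one of unbounded degree. We drop Assumption 2, and suppose that the $x_{k,i}$ are i.i.d. across agents, with a fixed law of mean $\bar d$. Define
$$\chi(\tau)=\log\mathbb Ee^{-\tau(x_{1,1}-\bar d)},\qquad\mathcal E(y)=\bar d\,\chi^{-1}(y).$$
On $[0,\infty)$, the function $\chi$ is increasing, strictly convex and unbounded, with $\chi(0)=0$ and $\chi(1)=\bar d$. For a Gaussian shift in mean, $\chi(\tau)=\bar d\tau^2$ and $\mathcal E(y)=\sqrt{\bar dy}$.

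The first lemma combines steering with the isolation argument of [6].

**Lemma 4.** Suppose that a core of size $g\in\{1,2\}$ polls along its loop or pair with probability at least $e^{-gy}$, where $y\ge\bar d$. Then $\overline E_k\le g\,\mathcal E(y)$ for every agent $k$.

*Proof.* Let $\tau=\chi^{-1}(y)\ge1$. Since $\chi'(\tau)>\chi(\tau)/\tau\ge\bar d$, we can choose $\beta\in(\bar d/\chi'(\tau),1)$. Take $\varepsilon>0$ with $\beta(\chi'(\tau)-\varepsilon)\ge\bar d+2\varepsilon$. Let $v$ be the uniform vector on the core.

Steer for $O(\log i)$ steps, so that $\|w_n-v\|_1\le1/i$. During the next $\lceil\beta i\rceil$ steps, require only that the core poll along its loop or pair. Then $W_nv=v$, so the distance bound persists. These polls have probability at least $e^{-\beta gyi-o(i)}$.

Condition on any such polls, and write $\sum_{n\le i}\langle w_n,x_n-d\rangle=U+U'+U''$. Here $U$ sums $\langle v,x_n-d\rangle$ over the $\lceil\beta i\rceil$ constrained steps, $U'$ sums $\langle w_n-v,x_n-d\rangle$ over the same steps, and $U''$ collects the other steps. Cramér's theorem gives
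$$\mathbb P\big(U\le-(\bar d+2\varepsilon)i\big)\ge\exp\big(-\beta g(\tau\chi'(\tau)-y)i-o(i)\big).$$
By Assumption 1, $\mathbb P(U'>\varepsilon i)\le e^{-\varepsilon^2i^3/(2\sigma^2)}$ and $\mathbb P(U''\le\varepsilon i)\to1$. Moreover, $U''$ is independent of $(U,U')$. Hence $\overline E_k\le\beta g\tau\chi'(\tau)$. Let $\beta\downarrow\bar d/\chi'(\tau)$. ∎

When every polling probability is small, the cost per agent in Lemma 2 can be made logarithmic in the degree.

**Lemma 5.** If all entries of $A$ are at most $1/D$ and $\eta\ge D^{-1/4}$, then
$$\mathbb E\,D^{\alpha\bar\alpha N_i(\eta)/2}\le O_K(1)\,e^i.$$

*Proof.* Let $f(s)=2s-s^2$ on $[0,1]$ and $f(s)=1$ for $s\ge1$. Put $F(y)=\sum_\ell f(y_\ell)$. For a probability vector $w$, set $y=w/\eta$ and $v_\ell=\min\{y_\ell,1\}$. Then $F(y)=F(v)$ and $F(Wy)\ge F(Wv)$.

Build $Wv$ from $\alpha v$ by adding, for $k=1,\dots,K$ in turn, the mass $\bar\alpha v_k$ at the agent polled by $k$. Let $\zeta_k$ be the minimum of 1 and the mass already at that agent. Given the earlier polls, $\zeta_k$ has mean at most $1/(\eta D)$.

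Since $f'(s+s')\ge f'(s)-2\min\{s',1\}$, the $k$th addition increases $F$ by at least $f(\bar\alpha v_k)-2v_k\zeta_k$. Also $f(\alpha v_k)+f(\bar\alpha v_k)=f(v_k)+2\alpha\bar\alpha v_k^2$. Therefore
$$F(Wy)\ge F(y)+2\alpha\bar\alpha\|v\|^2-2\sum_kv_k\zeta_k.$$
Take $\beta=\frac14\log D$. Using $e^{2\beta s}\le1+\sqrt D\,s$ on $[0,1]$ and conditioning successively, we get
$$\mathbb E\exp\Big(2\beta\sum_kv_k\zeta_k\Big)\le\exp\frac{\sqrt D}{\eta^2D}\le e.$$
Finally, $\|v\|^2\ge|\{\ell:w_\ell\ge\eta\}|$. Hence
$$\exp\Big(-\beta F(w_n/\eta)+\sum_{j<n}\big(2\alpha\bar\alpha\beta|S_j(\eta)|-1\big)\Big)$$
is a supermartingale. Since $0\le F\le K$, the lemma follows. ∎

**Theorem 2 (Dependence on Size and Degree).** Let the agents be independent and identical, with a fixed law satisfying Assumption 1, and fix $\alpha\in(0,1)$.

(a) If $A$ is reversible and $\log K\ge\bar d$, then $\overline E_k\le2\,\mathcal E(\log K)$ for every $k$.

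(b) Suppose that each agent polls uniformly among its $D$ neighbors in a connected undirected graph. Put $g=1$ if every agent is its own neighbor. Put $g=2$ if no agent is, and in this case assume $\alpha\ge1/2$. Then, as $D\to\infty$,
$$(1-o(1))\,g\,\mathcal E(\log D)\le\underline E_k\le\overline E_k\le g\,\mathcal E(\log D),$$
uniformly over $K$, the graph and the agent.

*Proof.* (a) A reversible matrix has real eigenvalues, so $\sum_{k,\ell}a_{k\ell}a_{\ell k}=\operatorname{tr}A^2\ge1$. Some term is at least $K^{-2}$. It supplies a core for Lemma 4 with $y=\log K$.

(b) The upper bound is Lemma 4 with $y=\log D$. For the lower bound, fix $\varepsilon\in(0,1)$ and put $\tau=(1-\varepsilon)g\chi^{-1}(\log D)=O(\log D)$. Chernoff's bound and (3) give
$$\mathbb P(\lambda_{k,i}\le0)\le e^{-\tau\bar di}\,\mathbb E\exp\sum_{n=1}^iG_n,\qquad G_n=\sum_\ell\chi(\tau w_{n,\ell}).\tag{20}$$

If $g=2$, there are no self-polls, so $w_{n+1,\ell}\le\alpha w_{n,\ell}+\bar\alpha(1-w_{n,\ell})$. Since $\alpha\ge1/2$, this implies $w_{n,\ell}\le\frac12+\frac12(2\alpha-1)^n$. For either value of $g$, there is thus a deterministic $n_0$ such that $\tau w_{n,\ell}\le\chi^{-1}(\log D)$ for all $n\ge n_0$ and all $\ell$. By convexity of $\chi$,
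$$G_n\le(1-\varepsilon)g\log D,\qquad n\ge n_0.\tag{21}$$

Use the levels of Lemma 3 with $T=1$ and $\eta=D^{-\varepsilon/4}$, and let $R$ be the largest integer with $u_R\le D^{-\varepsilon/8}$. For large $D$, we have $R\ge c\log D$ with $c=c(\alpha,\varepsilon)>0$. Fix $1\le j\le R$ and $n\ge n_0$, and put $S=S_n(u_j)$.

If $S$ is empty, then $G_n\le\sigma^2\tau^2u_R/2\le1$ for large $D$. If $S$ is nonempty, then $p(S)\le(|S|/D)^{|S|}$, with $p(S)=0$ when $|S|<g$. Since $|S|\le1/\eta$, this gives $p(S)\le D^{-(1-\varepsilon)g}$. Together with (21), both cases yield
$$\mathbb E\big[e^{G_n}D^{-2B_{j,n}}\,\big|\,W_1,\dots,W_n\big]\le e.\tag{22}$$

Let $m'=6/(\alpha\bar\alpha)$. By Lemma 5, the event $N_i(\eta)>m'i$ has probability at most $O_K(1)e^iD^{-3i}$. By (21), it contributes $O_K(1)$ to the expectation in (20).

On its complement, Lemma 3 supplies a level with $\sum_{n<i}B_{j,n}\le m'i/R+1/\eta$. Sum over the $R$ levels and iterate (22). The terms with $n<n_0$ or $n=i$ contribute a factor $O_K(1)$. We obtain
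$$\mathbb E\exp\sum_{n=1}^iG_n\le O_K(1)\,e^iD^{2m'i/R}\le O_K(1)\,e^{(1+2m'/c)i}.$$
Hence $\underline E_k\ge(1-\varepsilon)g\,\mathcal E(\log D)-1-2m'/c$. Let $D\to\infty$ and then $\varepsilon\to0$. ∎

**Corollary 2 (Best Reversible Network).** For independent identical agents with a fixed law satisfying Assumption 1,
$$\sup_{A\text{ reversible},\ \alpha\in(0,1)}\ \min_k\underline E_k=(2+o(1))\,\mathcal E(\log K)\qquad\text{as }K\to\infty.$$
For a Gaussian shift in mean, this is $(2+o(1))\sqrt{\bar d\log K}$.

*Proof.* Theorem 2(a) is the upper bound. For the lower bound, apply Theorem 2(b) to the complete graph without self-loops, with $\alpha=1/2$ and $D=K-1$. Concavity of $\chi^{-1}$ gives $\mathcal E(\log(K-1))\sim\mathcal E(\log K)$. ∎

## VI. Numerical Results

The values in this section are evaluations of the formulas above; no simulation is involved.

Consider a simple $D$-regular graph with fixed $D\ge4$ whose second adjacency eigenvalue is at most $D-3/2$. For $D\ge6$, a random regular graph has this property with probability tending to one, since its second eigenvalue is at most $2\sqrt{D-1}+o(1)$ with high probability [12]. Let each agent poll itself with probability $1/2$, and a uniformly chosen neighbor otherwise. Then Assumption 2 holds.

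To check (18), let $\partial S$ be the set of edges leaving $S$. We have $-\log p(S)\ge|\partial S|/(2D)$, and there are two cases.

- If $2\le|S|<D$, then $|\partial S|\ge|S|(D+1-|S|)\ge2(D-1)\ge3D/2$.
- If $D\le|S|\le m$, the spectral bound gives $|\partial S|\ge\frac32D(1-m/K)$.

Since $3/4>\log2$, condition (18) holds for large $K$.

For independent identical Gaussian agents, (19) becomes
$$\lim_{K\to\infty}E_k=\begin{cases}\sqrt{\bar d\log2},&\bar d\le4\log2,\\ \log2+\bar d/4,&\bar d\ge4\log2.\end{cases}$$
The table gives the exponents for $\bar d=1/2$.

| Scheme | Error exponent |
|---|---|
| Replacement, α = 0 | 0.125 |
| The lazy expander above, any α ∈ (0,1), K → ∞ | 0.589 |
| Any reversible network, K = 10³ | at most 3.72 |
| Any reversible network, K = 10⁶ | at most 5.26 |
| Full communication, doubly stochastic weights | K/8 |

Thus a million agents running the randomized algorithm on any reversible network have a smaller exponent than 43 fully communicating agents.

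For heterogeneous agents, repeat the ten independent Gaussian models used in the experiments of [3] across the lazy expander. Their divergences take the values 0, 4.5 and 32, with $\bar d=4.55$. Formula (19) gives $E_k\to\log2$ for every agent, including the best informed. Full communication gives $1.1375K$.

## VII. Discussion

Randomized collaborations preserve the typical learning rate, but they lose the linear growth of the error exponent with network size. On the expanders of Section IV, the exponent stays bounded and is set by groups of bounded size that poll only among themselves. For identical Gaussian agents, no reversible network and no confidence weight gives more than $2\sqrt{\bar d\log K}$ once $\log K\ge\bar d$. Reversibility is needed for this bound: on a directed cycle with deterministic polls, $w_n$ converges to the uniform vector and the exponent is $K\bar d/4$.

Three cases remain open. Theorem 1 uses a spectral gap and so does not cover lattices. For graphs without self-loops and $\alpha<1/2$, we have not determined the constant in Theorem 2(b). Finally, our exponents let time grow before $K$, and they need not describe horizons too short for a distant group to take over the network.
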